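# Sharp Rates for Double Loop Variational Inference with Exact, Sampled and Lanczos Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference in sparse linear models is scaled to images by the double loop algorithm of Seeger and Nickisch, which alternates smoothed MAP estimation with the computation of Gaussian variances. We ask how many variance computations it needs, and how good they must be. For log-concave potentials, every outer iteration at least halves the optimality gap, whatever the dimension, design, data or noise level. The factor is sharp, and log-concavity is necessary. The rate survives if variances are estimated from $k\ge3$ Gaussian samples, up to an expected gap of $n/(k-2)$ for $n$ pixels, which is the correct order. With the rank $k$ Lanczos estimates originally proposed, the algorithm instead approaches the MAP optimum to within $k/2$ nats, and its variational gap can stay of order $n\log(n/k)$.

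## 1 Introduction

Bayesian inference for images is expensive because it needs variances. A posterior mode is found by penalized least squares, while a Gaussian approximation to the posterior requires the marginal variances of hundreds of thousands of filter responses. Seeger and Nickisch [1] showed that a standard variational relaxation for sparse linear models (SLMs) is convex for log-concave potentials. They solved it by a *double loop* algorithm, built to ask for variances rarely, and used it to design magnetic resonance measurements.

Two of their findings call for an explanation. First, with one bound on the criterion (type A) their algorithm converged in two outer iterations, while with another (type B) it had not converged after twenty. Convexity does not distinguish the two. Second, their Lanczos variance estimates were far too small, yet reconstructions did not suffer. Their convergence argument, taken from Wipf and Nagarajan [2], gives no rate and assumes exact variances.

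We determine the worst-case convergence factor of the outer loop. For type A bounding and log-concave potentials it is exactly $1/2$. No uniform factor exists for type B bounding, or for smooth potentials which are not log-concave (Section 3). To our knowledge, rates free of model constants were previously known for this iteration only in the absence of data, where it computes Lewis weights or generalizations of them.

We then remove the need for exact variances (Section 4). Suppose the initial variances are too small by a factor of at most $\kappa$. An expected gap of $\varepsilon$ per pixel is reached with
$$T=\lceil\log_2(2\varepsilon^{-1}\log\kappa)\rceil$$
smoothed MAP problems and at most $3T+12/\varepsilon$ further linear systems. The dimension enters neither count, except through $\log\log\kappa$. Lanczos estimates behave very differently: they turn the algorithm into an approximate MAP solver (Section 5).

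## 2 Sparse Linear Models. The Double Loop Algorithm

We use the setting of [1]. An image $u\in\mathbb R^n$ has posterior
$$P(u|y)=Z^{-1}N(y|Xu,\sigma^2I)\prod_{i=1}^q t_i(s_i),\qquad s=Bu,\quad X\in\mathbb R^{m\times n}.$$
The potentials are *super-Gaussian*: $t_i(s)=\exp(b_is-w_i(s^2)/2)$, where $w_i$ is continuous, concave and strictly increasing on $[0,\infty)$, and differentiable on $(0,\infty)$. Laplace potentials have $b_i=0$ and $w_i(x)=2\tau_i\sqrt x$. Bernoulli and Student's t potentials also have this form.

Let $B_i$ be the $i$-th row of $B$, and put
$$C_i=B_i^TB_i,\qquad M=\sigma^{-2}X^TX,\qquad \ell(u)=\sigma^{-2}\|y-Xu\|^2-2b^TBu.$$
For widths $\gamma\succ0$, let $h_i(\gamma_i)=\sup_{x\ge0}\{w_i(x)-x/\gamma_i\}$ and
$$A(\gamma)=M+\sum_i\frac{C_i}{\gamma_i},\qquad G(\gamma)=\sum_ih_i(\gamma_i)+\min_u\Big\{\ell(u)+\sum_i\frac{s_i^2}{\gamma_i}\Big\}.$$
Variational inference minimizes
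$$\phi(\gamma)=\log|A(\gamma)|+G(\gamma).$$
Up to a constant, $-\phi/2$ is a lower bound on $\log Z$. The Gaussian approximation $Q(u|y)$ has covariance $A^{-1}$, and its mean is the minimizer in $G$. We assume throughout that $B$ has no zero row, $A(\gamma)\succ0$ and $Z<\infty$. We write $\phi_*=\inf\phi$ and $\operatorname{gap}(\gamma)=\phi(\gamma)-\phi_*$.

Given $z\succ0$, the *inner loop* solves
$$J(z)=\min_uJ(u,z),\qquad J(u,z)=\ell(u)+\sum_iw_i(s_i^2+z_i).$$
It returns the widths $\gamma^+(z)$ with entries $1/w_i'(s_i^2+z_i)$, evaluated at the minimizer. For $z=0$, this minimization is MAP estimation. The *outer loop* with type A bounding resets $z$ to the marginal variances $z(A^{-1})$, where $z_i(\Sigma)=\operatorname{tr}C_i\Sigma$. The algorithm starts from some $z^{(0)}\succ0$, and $\gamma^{(j)}$, $u^{(j)}$ denote the results of the $j$-th inner loop. Inner problems and linear systems are taken to be solved exactly.

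### 2.1 What the Gap Controls

Let $d(x)=x-1-\log x$. For an $n\times n$ matrix $K$ with positive eigenvalues, let $D(K)=\operatorname{tr}K-n-\log|K|\ge0$, the sum of $d$ over the eigenvalues.

**Theorem 1.** *Let all potentials be log-concave. Then $\phi$ has a unique minimizer $\gamma_*\succ0$. Put $A_*=A(\gamma_*)$, $z_*=z(A_*^{-1})$ and $\nu_i=z_{*,i}/\gamma_{*,i}$. Then $\gamma_*=\gamma^+(z_*)$, and for all $\gamma\succ0$,*
$$\operatorname{gap}(\gamma)\ge D\big(A_*A(\gamma)^{-1}\big),\qquad \operatorname{gap}(\gamma)\ge\sum_i\nu_i\,d(\gamma_i/\gamma_{*,i}).$$

The proof is in Appendix A.1. Since $|\log x|\le d(x)+\sqrt{2d(x)}$, a gap of $\varepsilon$ places $A^{-1}$ within a factor $\exp(\varepsilon+\sqrt{2\varepsilon})$ of $A_*^{-1}$ in the semidefinite order. The same factor then applies to every design score $\log|I+\sigma^{-2}X_*A^{-1}X_*^T|$ of [1].

## 3 Convergence with Exact Variances

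In this section, we find the worst-case rate of the outer loop. Call a potential *log-concave of order* $p\in[1,2)$ if $r\mapsto w_i(r^{2/p})$ is convex on $[0,\infty)$. Order 1 is ordinary log-concavity, and is implied by each higher order. An example of order $p$ is $e^{-|s|^p}$.

### 3.1 A Property of the Inner Loop

We have $w_i(x)\le x/\gamma_i+h_i(\gamma_i)$, with equality at $\gamma_i=1/w_i'(x)$. Therefore
$$J(z)=\min_{\gamma\succ0}\Big\{G(\gamma)+\sum_iz_i/\gamma_i\Big\},\tag{1}$$
the minimum is attained at $\gamma^+(z)$, and the inner minimizer $u$ is the mean of $Q$ for these widths. In particular, $J$ is concave in the variances. For log-concave potentials it is also convex in the standard deviations, and all our upper bounds come from combining these two facts.

**Lemma 1.** *Let all potentials be log-concave of order $p$, and $\theta=p/2$. Let $z\succ0$, $\gamma^+=\gamma^+(z)$ and $\pi_i=1/\gamma_i^+$. For all $z',a\succeq0$ and $\gamma'\succ0$,*
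$$J(z')\ge J(z)+\theta^{-1}\sum_i\pi_i\big(z_i^{1-\theta}(z_i')^\theta-z_i\big),\tag{2}$$
$$G(\gamma')\ge G(\gamma^+)+\sum_iz_i\big(\pi_i^2\gamma_i'-\pi_i\big),\tag{3}$$
$$G(\gamma^+)+a^T\pi\le G(\gamma')+\sum_i\frac{(a_i+z_i)^2}{4z_i\gamma_i'}.\tag{4}$$

*Proof.* For $c\ge0$, the quantity $(s^2+c^{1/\theta})^\theta$ is the $\ell_{1/\theta}$ norm of $(|s|^p,c)$, so it is jointly convex in $(s,c)$. Composing with the convex increasing function $r\mapsto w_i(r^{1/\theta})$ shows that $(u,c)\mapsto J(u,c^{1/\theta})$ is convex, with powers taken entrywise.

At $c=z^\theta$ and the inner minimizer, its gradient in $u$ vanishes and its derivative in $c_i$ is $\theta^{-1}\pi_iz_i^{1-\theta}$. The tangent plane gives (2).

By (1), $G(\gamma')\ge J(z')-\sum_iz_i'/\gamma_i'$ and $J(z)=G(\gamma^+)+z^T\pi$. Applying (2) with $\theta=1/2$ and $z_i'=z_i(\pi_i\gamma_i')^2$ gives (3). Finally, (4) follows from (3) and
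$$(a_i+z_i)\pi_i-z_i\gamma_i'\pi_i^2\le\frac{(a_i+z_i)^2}{4z_i\gamma_i'}.\qquad\square$$

Inequality (3) expresses the convexity of $G$ found in [1]. It also shows that the minimizer in (1) is unique. Convexity in the mean and a square root of the covariance was used by Challis and Barber [3] for a different variational bound.

### 3.2 The Rate

**Theorem 2.** *Let all potentials be log-concave.*

1. *For every $\gamma\succ0$, the next iterate $\gamma^+=\gamma^+(z(A(\gamma)^{-1}))$ satisfies*
$$\operatorname{gap}(\gamma^+)\le\tfrac12\operatorname{gap}(\gamma).$$
*If all potentials are of order $p$, the factor is $1-p/2$.*
2. *If $z_*/\kappa\preceq z^{(0)}\preceq z_*$, then $\operatorname{gap}(\gamma^{(j)})\le2^{-j}\,n\log\kappa$ for all $j\ge1$.*

The proof is in Appendix A.2. Part (1) provides a stopping rule, since it says that the remaining gap is at most the last decrease $\phi(\gamma)-\phi(\gamma^+)$. Part (2) supports the practice in [1] of starting from a small constant $z^{(0)}$. Underestimating by a factor $\kappa$ costs only $\log_2\log\kappa$ iterations.

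**Theorem 3.** *Theorem 2 is sharp in the following respects.*

1. *For the potential $e^{-|s|^p/p}$, $1\le p<2$, and every $j$, the supremum of $\operatorname{gap}(\gamma^{(j+1)})/\operatorname{gap}(\gamma^{(1)})$ over models and starting points is $(1-p/2)^j$.*
2. *Let $t$ be a super-Gaussian potential, twice continuously differentiable for $s>0$, with $(\log t)''(s_0)>0$ for some $s_0>0$. There are a model with all potentials equal to $t$ and a starting point for which $\inf_j\operatorname{gap}(\gamma^{(j)})>0$, even if all inner problems are solved globally.*
3. *With type B bounding, there is for every $j$ a model with one Laplace potential such that $\operatorname{gap}(\gamma^{(1)})\le1$ and $\operatorname{gap}(\gamma^{(j)})\ge1/(2j+2)$.*

The proof is in Appendix A.3. Thus the condition which characterizes convexity in [1, Theorem 3] also characterizes a uniform rate. Part (3) gives a worst-case counterpart of the difference between bounding types seen in [1, Section 7.1].

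### 3.3 Relation to Known Rates

Take $X=0$ and $t_i(s)=e^{-|s|^p/p}$. The $\nu_i$ are then the $\ell_p$ Lewis weights of $B$ [4]. The outer loop is the iteration of Cohen and Peng [5], which contracts $\log\gamma$ by $1-p/2$ in the maximum norm. Jambulapati et al. [6] give a contractive iteration for more general losses. Chu and Li [7] obtain the rate $1-p/2$ for the Lewis weight objective, and [8, 9] treat $p>2$.

In all these problems there is no mean to optimize. With data, the inner minimizer couples the coordinates, so that $\gamma_i^+$ depends on all of $z$, and the coordinatewise argument of [5] does not apply. The answer changes too. Without data, the rate $1-p/2$ holds for all $0<p<2$. With data, Theorems 2 and 3 show that it persists for $p\ge1$, while convergence to the optimum can fail for every $p<1$.

Rates with data are known for the single loop EM iteration on bounds of this kind. Roy et al. [10] obtain them from the Kurdyka–Łojasiewicz property, and Caprio et al. [11] prove contraction results for logistic regression. Their constants depend on the model.

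## 4 Convergence with Sampled Variances

Exact variances are out of reach for large images. In this section, the inner loop is given a possibly random estimate $\hat z\succ0$ of $z=z(A^{-1})$.

Our main example is the estimator of Papandreou and Yuille [12]. For independent standard Gaussian vectors $e_1,e_2$, the solution of
$$A\tilde u=\sigma^{-1}X^Te_1+B^T(\operatorname{diag}\gamma)^{-1/2}e_2$$
is a sample from $N(0,A^{-1})$. Let $\hat z_i$ be the average of $(B_i\tilde u)^2$ over $k$ fresh samples, so that $\hat z_i/z_i\sim\chi_k^2/k$. They report that about twenty samples suffice in practice, but give no convergence analysis.

The difficulty is that for fixed $k$ and large $q$, some estimates are badly wrong, and the inner loop may put its largest weights on exactly those coordinates. Inequality (4) avoids this problem, because the weights on its right hand side can be fixed before $\hat z$ is drawn.

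**Theorem 4.** *Let all potentials be log-concave.*

1. *Fix $\gamma\succ0$ and put $\xi_i=\hat z_i/z_i$. Suppose that for each $i$,*
$$\mathrm E[\xi_i]<2,\qquad \mathrm E[\xi_i^{-1}]+\frac1{2-\mathrm E[\xi_i]}\le2+\eta.$$
*Then, whatever the dependence between the $\xi_i$,*
$$\mathrm E\operatorname{gap}(\gamma^+(\hat z))\le\tfrac12\operatorname{gap}(\gamma)+\eta n/4.$$
2. *If $z_*/\kappa\preceq z^{(0)}\preceq z_*$ and each outer update uses $k\ge3$ samples, then*
$$\mathrm E\operatorname{gap}(\gamma^{(j)})\le n\Big(2^{-j}\log\kappa+\frac1{k-2}\Big).$$
3. *For every $n$, there is a model with Laplace potentials on which this algorithm has $\mathrm E\operatorname{gap}(\gamma^{(j)})\ge n/(4k+4)$ for all $j\ge2$, from every starting point.*

The proof is in Appendix A.4. As an example, take $\kappa=10^{16}$, $k=20$ and ten inner loops. The expected lower bound on $\log Z$ is then within $0.05$ nats per pixel of the best variational bound, for any $X$, $B$, $y$ and $\sigma$.

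Part (1) also covers deterministic errors, which enter only quadratically. If $|\xi_i-1|\le\rho<1$, we may take $\eta=2\rho^2/(1-\rho^2)$.

Since early errors are forgotten geometrically, most samples should be spent in the last iterations.

**Corollary 1.** *Let all potentials be log-concave, $0<\varepsilon\le1$, and $z_*/\kappa\preceq z^{(0)}\preceq z_*$ with $\kappa\ge e$. Then $T=\lceil\log_2(2\varepsilon^{-1}\log\kappa)\rceil$ inner loops and at most $3T+12/\varepsilon$ samples in total give $\mathrm E\operatorname{gap}(\gamma^{(T)})\le\varepsilon n$.*

*Proof.* After inner loop $j<T$, draw $k_j=2+\lceil4\varepsilon^{-1}(2/3)^{T-1-j}\rceil$ samples. These numbers sum to at most $3T+12/\varepsilon$. Theorem 2(2) for $j=1$ and Theorem 4(1) with $\eta=2/(k_j-2)$ bound the expected gap by
$$2^{-T}n\log\kappa+\frac{\varepsilon n}8\sum_{l\ge0}(3/4)^l\le\varepsilon n.\qquad\square$$

By Theorem 1, a gap of $\varepsilon n$ controls the covariance on average over eigendirections. It does not give the uniform control of design scores that a small absolute gap does.

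## 5 Lanczos Variances and MAP Estimation

The estimate used in [1] is $\hat z=z(\hat\Sigma)$ with $\hat\Sigma=V(V^TAV)^{-1}V^T$, where the $k$ columns of $V$ are Lanczos vectors. Principal components analysis (PCA) has the same form. For any $V$ of rank $k$ we have $\operatorname{tr}A\hat\Sigma=k$, so that
$$\sum_i\hat z_i/\gamma_i\le k.\tag{5}$$
The sample covariance of Section 4 also has rank at most $k$, but there $\operatorname{tr}A\hat\Sigma$ has expectation $n$.

Seeger [13] showed that the algorithm still converges with PCA variances. Papandreou and Yuille [12] remarked that severe underestimation degrades the inner problem towards point estimation. The next theorem makes their remark quantitative. The vectors $V$ may be chosen arbitrarily in each iteration, and the iterates need not converge.

**Theorem 5.** *Let all potentials be log-concave, and let every outer update use some $\hat z\succ0$ satisfying (5). Put $g_j=G(\gamma^{(j)})-J(0)$.*

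1. *For all $j\ge1$,*
$$2\log\frac{P(u_{\mathrm{MAP}}|y)}{P(u^{(j)}|y)}\le g_j\le k\,\max\{1,g_1/k\}^{2^{1-j}}.$$
2. *For Laplace potentials, let $\lambda$ be a vector of MAP multipliers: $\nabla\ell(u_{\mathrm{MAP}})+2B^T\lambda=0$, with $\lambda_i$ a subgradient of $\tau_i|\cdot|$ at $B_iu_{\mathrm{MAP}}$. Let $0<\delta\le1$, and suppose that $S=\{i:\lambda_i^2\le(1-\delta)\tau_i^2\}$ is nonempty. Put $N=\sum_{i\in S}\nu_i$. Then $N\ge n-m-(q-|S|)$, and*
$$\sum_{i\in S}\tau_i^2\gamma_i^{(j)}\le\frac{g_j}\delta,\qquad\sum_{i\in S}\tau_i^2\gamma_{*,i}\ge N,\qquad\operatorname{gap}(\gamma^{(j)})\ge N\Big(\log\frac{\delta N}{g_j}-1\Big).$$

The proof is in Appendix A.5. For the sizes $n=131072$ and $k\le1500$ in [1, Section 7.3], part (1) says that the log posterior density at the computed mean ends up within $0.006$ nats per variable of its maximum. Good reconstructions under Lanczos variances are therefore no evidence that the variational problem has been solved.

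The set $S$ consists of coefficients which MAP eliminates with a margin. In the limit, their scaled widths share a budget of $k/\delta$, however many of them there are. Since $\operatorname{Var}_Q[s_i|y]\le\gamma_i$, their variances are suppressed as well. This is a quantitative form of the degeneracy that [1, Section 5] attributes to sparse estimation. For $B=I$ we have $N\ge|S|-m$. For $y=0$ and any $B$, we may take $\lambda=0$ and $\delta=1$, so that $N\ge n-m$.

### 5.1 Group Potentials

The imaging experiments in [1] place potentials on norms $\|s_i\|$, where $s_i=B_iu$ and $B_i$ has $d_i$ rows. Theorems 1, 2, 4 and 5(1) hold unchanged, with $s_i^2$ replaced by $\|s_i\|^2$. The matrix arguments use only that $C_i$ is nonzero and positive semidefinite. For sampling, $\xi_i$ becomes a convex combination of $\chi_k^2/k$ variables, so $\mathrm E[\xi_i]=1$ and $\mathrm E[\xi_i^{-1}]\le k/(k-2)$ by convexity. In Theorem 5(2), replace $\lambda_i^2$ by $\|\lambda_i\|^2$ and $q-|S|$ by $\sum_{i\notin S}d_i$.

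## 6 Discussion

Seeger and Nickisch proposed that variational inference can be reduced to a few MAP problems and Gaussian covariance approximations. For log-concave models, we have shown that this reduction holds with explicit constants and no assumption on conditioning. It requires type A bounding rather than type B, and variance estimates of the right overall size. Individual estimates may be very noisy.

We count inner problems and linear systems, and the cost of each does depend on conditioning. Our bounds concern the variational optimum, not its distance from the true posterior. Theorem 5 does not say that designs chosen with Lanczos scores are poor, and those in [1] were successful. It does raise the question of why a posterior approximation so close to sparse estimation ranks measurements well.

## A Details and Proofs

For $\Sigma\succ0$, define
$$\Psi(\Sigma,\gamma)=\operatorname{tr}A(\gamma)\Sigma-\log|\Sigma|-n+G(\gamma)=\phi(\gamma)+D(A(\gamma)\Sigma).$$
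Its minimum over $\Sigma$ is $\phi(\gamma)$, attained only at $A(\gamma)^{-1}$ when finite. By (1), its minimum over $\gamma$ is
$$\psi(\Sigma)=\operatorname{tr}M\Sigma-\log|\Sigma|-n+J(z(\Sigma)),$$
attained at $\gamma^+(z(\Sigma))$. Hence $\inf\psi=\phi_*$ and $\psi(A(\gamma)^{-1})\le\phi(\gamma)$. These facts do not use log-concavity.

### A.1 Proof of Theorem 1

The function $e^{-J(u,0)/2}$ is log-concave and integrable, so $J(u,0)\ge c\|u\|-c'$ for some $c>0$. Since $J(u,z)\ge J(u,0)$, all inner problems have solutions.

For $u'\sim N(u,\Sigma)$, concavity of the $w_i$ gives
$$\operatorname{tr}M\Sigma+J(u,z(\Sigma))\ge\mathrm E\,J(u',0)\ge c\sqrt{2/\pi}\,\|\Sigma\|^{1/2}-c'.$$
Thus $\psi$ tends to infinity as $\Sigma$ becomes unbounded or singular. It is continuous, because $J$ is finite and concave for $z\succ0$. So $\psi$ has a minimizer $\Sigma_*$.

Put $\gamma_*=\gamma^+(z(\Sigma_*))$. Then $\phi_*=\psi(\Sigma_*)=\phi(\gamma_*)+D(A_*\Sigma_*)$. This forces $\phi(\gamma_*)=\phi_*$ and $\Sigma_*=A_*^{-1}$, so $\gamma_*=\gamma^+(z_*)$. Note also that
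$$\operatorname{tr}M\Sigma_*+\sum_i\nu_i=n.\tag{6}$$

Fix $\gamma$ and put $r_i=\gamma_i/\gamma_{*,i}$. Choose vectors $v_l$, orthonormal with respect to $A_*$, such that $A(\gamma)v_l=x_lA_*v_l$. Then $\sum_lv_lv_l^T=\Sigma_*$, and
$$x_l=v_l^TMv_l+\sum_i\frac{v_l^TC_iv_l}{\gamma_{*,i}}\,r_i^{-1}$$
is a convex combination of $1$ and the $r_i^{-1}$. By Jensen's inequality, every convex $f$ with $f(1)=0$ satisfies
$$\sum_lf(x_l)\le\sum_i\nu_if(1/r_i).$$
By (3) at $z=z_*$,
$$\operatorname{gap}(\gamma)\ge\sum_l\log x_l+\sum_i\nu_i(r_i-1).$$
Taking $f(x)=1/x-1$ bounds this below by $\sum_ld(1/x_l)=D(A_*A(\gamma)^{-1})$. Taking $f=-\log$ bounds it below by $\sum_i\nu_id(r_i)$. Since all $\nu_i>0$, the minimizer is unique. $\square$

Combining $\phi(\gamma^+)\le\Psi(\Sigma,\gamma^+)$ with (4) at $\gamma'=\gamma_*$ gives a bound we use twice. For all $\hat z\succ0$ and $\Sigma\succ0$,
$$\operatorname{gap}(\gamma^+(\hat z))\le-\log|A_*\Sigma|-n+\operatorname{tr}M\Sigma+\sum_i\frac{(z_i(\Sigma)+\hat z_i)^2}{4\hat z_i\gamma_{*,i}}.\tag{7}$$

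### A.2 Proof of Theorem 2

For part (1), write $\Sigma=A(\gamma)^{-1}=LL^T$, $z=z(\Sigma)$ and $K=L^TA(\gamma^+)L$. Then
$$\phi(\gamma)\ge\psi(\Sigma)=\phi(\gamma^+)+D(K).\tag{8}$$

Define $W\succ0$ by $\Sigma_*=LW^{1/\theta}L^T$, where $\theta=p/2$. Hölder's inequality in an eigenbasis of $W$ gives
$$z_i^{1-\theta}z_{*,i}^\theta\ge\operatorname{tr}(L^TC_iL\,W).$$
Also $W^{1/\theta}\succeq I+(W-I)/\theta$. We use the first fact in (2) with $z'=z_*$, and the second in the term $\operatorname{tr}M\Sigma_*$. This yields
$$\psi(\Sigma_*)-\psi(\Sigma)\ge\frac{\operatorname{tr}K(W-I)-\log|W|}\theta=\frac{D(KW)-D(K)}\theta\ge-\frac{D(K)}\theta.$$
Thus $D(K)\ge\theta(\psi(\Sigma)-\phi_*)$. By (8),
$$\operatorname{gap}(\gamma^+)\le(1-\theta)(\psi(\Sigma)-\phi_*)\le(1-\theta)\operatorname{gap}(\gamma).$$

For part (2), apply (7) with $\hat z=z^{(0)}$ and $\Sigma=c\Sigma_*$, where $c=\kappa^{-1/2}\le1$. We have
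$$\frac{(cz_{*,i}+\hat z_i)^2}{4\hat z_i}=\frac{z_{*,i}}4\Big(c^2\frac{z_{*,i}}{\hat z_i}+2c+\frac{\hat z_i}{z_{*,i}}\Big)\le z_{*,i}.$$
By (6), $\operatorname{gap}(\gamma^{(1)})\le-n\log c=\frac n2\log\kappa$. Part (1) then gives the bound for all $j$. $\square$

### A.3 Proof of Theorem 3

**Part (1).** Take $n=q=1$, $X=0$, $y=0$, $B=1$ and $w(x)=x^\theta/\theta$. Then
$$\phi(\gamma)=-\log\gamma+(\theta^{-1}-1)\gamma^{\theta/(1-\theta)},\qquad\gamma^+=\gamma^{1-\theta}.$$
As $\gamma^{(1)}\to0$, the ratio of gaps tends to $(1-\theta)^j$. Theorem 2 gives the matching upper bound.

**Part (2).** We construct a one-pixel model whose outer loop has two invariant regions with different optimal values.

Let $f_z(u)=\rho u^2+w(u^2+z)$. By assumption, we can choose $\rho>0$ and $0<s_1<s_2$ such that $f_z''<0$ on $[s_1,s_2]$ for all small $z\ge0$. Fix a small $z_0>0$. The function $f_{z_0}$ is superlinear, and exceeds its convex envelope on $(s_1,s_2)$. So for some $c$, the function $f_{z_0}(u)-cu$ has global minimizers $u_-\le s_1$ and $u_+\ge s_2$. Since $f_{z_0}$ is even and strictly increasing for $u\ge0$, we have $c>0$ and $u_-\ge0$.

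Put $a_\pm=\rho+w'(u_\pm^2+z_0)$. The function $2sw'(s^2)$ is positive and decreasing on $[s_1,s_2]$, so $w'(s_1^2)>w'(s_2^2)$. As $w'$ is nonincreasing, $1/a_+-1/a_-$ stays above a positive constant as $z_0\to0$. For small $z_0$, there are therefore at least two integers $q$ with
$$qa_+z_0<1<qa_-z_0.\tag{9}$$

For such $q$, take $n=m=1$, $\sigma=1$, $X=\sqrt{q\rho}$, and let $B$ be a column of $q$ ones. Choose $y$ so that $\ell(u)=q(\rho u^2-cu)$ up to a constant. Define
$$H(z)=\rho z+\min_u\{f_z(u)-cu\},$$
which is concave and strictly increasing. Up to a constant, $\psi$ equals
$$\psi_q(z)=q\big(H(z)-H(z_0)\big)-\log z.$$

An outer iteration maps $z$ to $1/(qa)$, where $a=\rho+w'(u^2+z)$ is a supergradient of $H$ at $z$. Both $a_\pm$ are supergradients at $z_0$. Hence $a\ge a_-$ for $z<z_0$, and $a\le a_+$ for $z>z_0$. By (9), the intervals $(0,z_0)$ and $(z_0,\infty)$ are invariant.

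Let $m_-(q)$ and $m_+(q)$ be the minima of $\psi_q$ over $(0,z_0]$ and $[z_0,\infty)$. The left derivative of $\psi_q$ at $z_0$ is positive by (9), so $m_-(q)$ is attained below $z_0$. Thus, among the $q$ satisfying (9), $m_-$ is strictly decreasing and $m_+$ is nondecreasing. For at least one such $q$, they differ. Start on the side with the larger minimum. Since $\phi(\gamma)\ge\psi(A(\gamma)^{-1})$, every iterate has gap at least $|m_+(q)-m_-(q)|>0$.

**Part (3).** Take $n=q=1$, $X=B=\sigma=1$, $y=0$ and $t(s)=e^{-\tau|s|}$. Then
$$\phi(\gamma)=\log(1+\gamma)-\log\gamma+\tau^2\gamma.$$
Type B bounding [1, Section 4.2] replaces $\log(1+\gamma)$ by its tangent. This gives
$$\gamma^+=\big((1+\gamma)^{-1}+\tau^2\big)^{-1}\le1+\gamma.$$
From $\gamma^{(1)}=1$ we get $\gamma^{(j)}\le j$, so $\phi(\gamma^{(j)})\ge\log(1+1/j)\ge1/(j+1)$. On the other hand, $0\le\phi_*\le\phi(1/\tau)\le2\tau$ and $\phi(1)=\log2+\tau^2$. Choose $\tau=1/(4j+4)$. $\square$

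### A.4 Proof of Theorem 4

For part (1), write $\Sigma=A(\gamma)^{-1}=LL^T$ and $K=L^TA_*L$, so that $\Sigma_*=LK^{-1}L^T$. We apply (7) at the matrix geometric mean $\bar\Sigma=LK^{-1/2}L^T$ of $\Sigma$ and $\Sigma_*$, which does not depend on $\hat z$. With $a=z(\bar\Sigma)$,
$$\log|A_*\bar\Sigma|=\tfrac12\log|K|,\qquad\bar\Sigma\preceq\tfrac12(\Sigma+\Sigma_*),\qquad a_i^2\le z_iz_{*,i}.$$
The last of these is the Cauchy–Schwarz inequality.

Put $\alpha_i=\mathrm E[\xi_i]$ and $\beta_i=\mathrm E[\xi_i^{-1}]$. Using $2a_i\le(2-\alpha_i)z_i+a_i^2/((2-\alpha_i)z_i)$, we obtain
$$\begin{aligned}
\mathrm E\frac{(a_i+\hat z_i)^2}{4\hat z_i}&=\frac14\Big(\beta_i\frac{a_i^2}{z_i}+2a_i+\alpha_iz_i\Big)\\
&\le\frac{z_i}2+\frac14\Big(\beta_i+\frac1{2-\alpha_i}\Big)\frac{a_i^2}{z_i}\\
&\le\frac{z_i+z_{*,i}}2+\frac\eta4z_{*,i}.
\end{aligned}$$
Substituting into (7) gives
$$\begin{aligned}
\mathrm E\operatorname{gap}(\gamma^+(\hat z))&\le-\tfrac12\log|K|-n+\tfrac12\operatorname{tr}A_*(\Sigma+\Sigma_*)+\frac\eta4\sum_i\nu_i\\
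&=\tfrac12D(K)+\frac\eta4\sum_i\nu_i.
\end{aligned}$$
Here $D(K)\le\operatorname{gap}(\gamma)$ by Theorem 1, and $\sum_i\nu_i\le n$ by (6). Also $\eta\ge0$, because $\beta_i\ge1/\alpha_i$. This proves part (1).

For part (2), $\alpha_i=1$ and $\beta_i=k/(k-2)$, so $\eta=2/(k-2)$. Apply part (1) conditionally on the past, starting from $\operatorname{gap}(\gamma^{(1)})\le\frac n2\log\kappa$, and sum the geometric series.

For part (3), take $X=0$, $y=0$, $B=I$ and $\tau_i=1$. Then $\operatorname{gap}(\gamma)=\sum_id(\gamma_i)$ and $\gamma_i^+=\sqrt{\gamma_i\xi_i}$. Minimizing over $\gamma_i$ shows that
$$\mathrm E\,d(\gamma_i^+)\ge\log\mathrm E\sqrt{\xi_i}-\mathrm E\log\sqrt{\xi_i}=F\big(\tfrac{k+1}2\big)-F\big(\tfrac k2\big)-\tfrac12F'\big(\tfrac k2\big),$$
where $F$ is the logarithm of the gamma function. Since $F''(x)\ge1/x$, Taylor's theorem bounds this below by $\frac18\cdot\frac2{k+1}$. $\square$

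### A.5 Proof of Theorem 5

For part (1), $-2\log P(u|y)$ equals $J(u,0)$ up to a constant. Since $u^{(j)}$ is the minimizer in $G(\gamma^{(j)})$, we have $J(u^{(j)},0)\le G(\gamma^{(j)})$. This gives the first inequality.

Let $\hat z$ be the estimate used at $\gamma=\gamma^{(j)}$, and put $\pi_i=1/\gamma_i^{(j+1)}$ and $\mu=\hat z^T\pi$. By (1), and (2) with $z'=0$ and $\theta=1/2$,
$$J(0)\ge J(\hat z)-2\mu=G(\gamma^{(j+1)})-\mu,$$
so $g_{j+1}\le\mu$. By the Cauchy–Schwarz inequality and (5), $\sum_i\hat z_i\pi_i^2\gamma_i\ge\mu^2/k$. Therefore (3) with $\gamma'=\gamma$ gives
$$g_j\ge g_{j+1}+\mu^2/k-\mu.$$
The function $\mu^2/k-\mu$ is increasing for $\mu\ge k/2$. So if $g_{j+1}\ge k$, we may replace $\mu$ by $g_{j+1}$, obtaining $g_j\ge g_{j+1}^2/k$. In all cases,
$$\max\{1,g_{j+1}/k\}\le\max\{1,g_j/k\}^{1/2},$$
and part (1) follows by induction.

For part (2), $h_i(\gamma_i)=\tau_i^2\gamma_i$. The conditions on $\lambda$ give $|\lambda_i|\le\tau_i$ and $\min_u\{\ell(u)+2\lambda^TBu\}=J(0)$. Since $s_i^2/\gamma_i\ge2\lambda_is_i-\lambda_i^2\gamma_i$, every $\gamma\succ0$ satisfies
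$$G(\gamma)-J(0)\ge\sum_i(\tau_i^2-\lambda_i^2)\gamma_i\ge\delta\sum_{i\in S}\tau_i^2\gamma_i.$$
This is the first displayed claim.

The fixed point equation $\tau_i^2\gamma_{*,i}^2=s_{*,i}^2+z_{*,i}$ gives $\nu_i\le\tau_i^2\gamma_{*,i}$, which proves the second. With $r_i=\gamma_i^{(j)}/\gamma_{*,i}$, it also gives $\sum_{i\in S}\nu_ir_i\le g_j/\delta$. For any $c>0$ we have $d(r)\ge\log c-cr$, so Theorem 1 yields
$$\operatorname{gap}(\gamma^{(j)})\ge\sum_{i\in S}\nu_id(r_i)\ge N\log c-cg_j/\delta.$$
Choosing $c=\delta N/g_j$ proves the third claim.

Finally, $M\preceq A_*$ and $C_i/\gamma_{*,i}\preceq A_*$ imply $\operatorname{tr}M\Sigma_*\le m$ and $\nu_i\le1$. The lower bound on $N$ follows from (6). $\square$
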